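# A Shorter Proof That Semi-Randomized Plans Generate All Ex-Ante Coordinated Team Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two teammates in an extensive-form game who may share randomness before play but cannot talk during it. Farina, Celli, Gatti, and Sandholm (2020) proved that the team's polytope of correlation plans is the convex hull of the semi-randomized plans. Both of their algorithms rest on this result. We give a shorter, self-contained proof. It applies one elementary inequality twice: first to bound a semi-randomized plan by the product of its marginals, and then to show that the gap between the two is zero. This removes the induction and case analysis at the center of the original proof. The same argument shows that integrality is needed at only one information set of each connected pair.

## 1 Introduction

A single player with perfect recall has a strategy polytope with a short linear description. For a team, no such description is known in general, and optimal play is NP-hard to compute (Celli and Gatti 2018). The linear constraints of von Stengel and Forges (2008) hold for every coordinated strategy of a two-player team. However, they can also admit points that no strategy induces.

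Farina et al. (2020, Proposition 3) showed how to exclude those points: require the marginal strategy of one teammate to be integral. The remaining points, called *semi-randomized correlation plans*, have the team's strategy polytope as their convex hull. This is the main structural result of their paper, and it is the result we reprove.

The substance of the result is that every semi-randomized plan can actually be played. We prove this by comparison. The plan is entrywise at most the plan obtained when the teammates play its marginals independently. One solution of the von Stengel-Forges constraints can lie below another only if the two are equal. Appendix A gives the complete proofs, which use no outside results.

## 2 Preliminaries: Sequences and Plans

Fix a finite extensive-form game with perfect recall, and call the teammates Players 1 and 2. The game may also contain an opponent and chance moves. Payoffs play no role. Let $\mathcal I_i$ be the set of information sets (infosets) of Player $i$, and let $A_I$ be the set of actions at infoset $I$.

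**Sequences.** Player $i$'s sequences form the set $\Sigma_i=\{\varnothing\}\cup\{(I,a):I\in\mathcal I_i,\ a\in A_I\}$. The *parent* of $(I,a)$, written $\sigma(I)$, is the player's last infoset-action pair on the way to $I$, or $\varnothing$ if there is none. By perfect recall, the parent is well defined, and repeatedly taking parents leads to $\varnothing$ without repeating an infoset. The *chain* of a sequence $s$ consists of the nonempty sequences met in this way, starting with $s$ itself.

**Relevance.** Infosets $I\in\mathcal I_1$ and $J\in\mathcal I_2$ are *connected* if some path from the root meets both. A pair $(s,t)\in\Sigma_1\times\Sigma_2$ is *relevant*, written $s\bowtie t$, if one of the sequences is empty or their infosets are connected. We write $I\bowtie t$ when $(I,a)\bowtie t$ for the actions $a\in A_I$, and define $s\bowtie J$ similarly.

Replacing a member of a relevant pair by its parent preserves relevance. Indeed, every path from the root that meets $I$ also meets the infoset of $\sigma(I)$, unless $\sigma(I)=\varnothing$.

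**Reduced-normal-form plans.** A reduced-normal-form plan of Player $i$ is obtained by choosing an action at each infoset in $\mathcal I_i$, and then discarding the choices that the player's earlier choices make unreachable. Let $\Pi_i$ be the set of these plans. Let $\Pi_i(s)$ consist of those that make every choice in the chain of $s$. A plan that keeps $I$ reachable picks exactly one action there, so

$$
\Pi_i(\varnothing)=\Pi_i,\qquad \Pi_i(\sigma(I))=\bigsqcup_{a\in A_I}\Pi_i((I,a)). \tag{1}
$$

## 3 Correlation Plans and Prior Work

**The two polytopes.** A distribution $\mu$ on $\Pi_1\times\Pi_2$ induces the *correlation plan*

$$
\xi_\mu[s,t]=\mu\big(\Pi_1(s)\times\Pi_2(t)\big),\qquad s\bowtie t.
$$

The set $\Xi$ of all correlation plans is a linear image of a simplex, and hence convex.

**Definition 1** (von Stengel and Forges 2008)**.** The polytope $\mathcal V$ consists of the nonnegative vectors $w$, indexed by relevant pairs, that satisfy $w[\varnothing,\varnothing]=1$ and

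$$
\sum_{a\in A_I}w[(I,a),t]=w[\sigma(I),t]\quad\text{for all } I\bowtie t, \tag{2}
$$

$$
\sum_{b\in A_J}w[s,(J,b)]=w[s,\sigma(J)]\quad\text{for all } s\bowtie J. \tag{3}
$$

By (1) and the additivity of $\mu$, we have $\Xi\subseteq\mathcal V$, as von Stengel and Forges observed.

**Definition 2** (Farina et al. 2020)**.** The sets of *semi-randomized correlation plans* are

$$
\begin{aligned}
\Xi_1^*&=\{\xi\in\mathcal V:\xi[\varnothing,t]\in\{0,1\}\text{ for all }t\in\Sigma_2\},\\
\Xi_2^*&=\{\xi\in\mathcal V:\xi[s,\varnothing]\in\{0,1\}\text{ for all }s\in\Sigma_1\}.
\end{aligned}
$$

**Prior proof.** Farina et al. (2020) obtain $\Xi_1^*\subseteq\Xi$ in three stages.

1. They import from Farina and Sandholm (2020, Lemma 6) the fact that a zero marginal forces a zero row or column.
2. They prove $\xi[s,t]=\xi[s,\varnothing]\,\xi[\varnothing,t]$ by induction on the depth of $t$, with cases on $\xi[\varnothing,t]$. The main case determines the marginals of the parent and siblings of $t$. It then applies the inductive hypothesis to the parent, applies the imported lemma to the siblings, and combines the results through (3).
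3. They realize the product by a distribution, using Kuhn's theorem (Kuhn 1953).

We know of no later simplification. Zhang et al. (2022) adopt semi-randomized plans from this work. Zhang, An, and Černý (2021) also let just one teammate randomize, but they enforce the product identity through additional inequalities.

Our proof eliminates the second stage. The first becomes Lemma 1 below, which is read directly off the constraints. The third is Kuhn's classical construction, which we keep and write out.

**Related techniques.** Bounding a product variable by each of its factors is standard in linearization (Glover and Woolsey 1974; McCormick 1976). The idea that these upper bounds, together with linear equations, can force the exact product underlies *compact linearization* (Frieze and Yadegar 1983; Liberti 2007; Mallach 2017, Theorems 3 and 4). Our argument is in that spirit. Mallach works one equation at a time, with equations whose original right-hand sides are constants. We handle the nested equations (2) and (3) all at once, by applying the upper bound again to the gap.

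## 4 Monotonicity and the Structure of $\Xi$

### 4.1 Flows

Call a vector indexed by relevant pairs a *flow* if it is nonnegative and satisfies (2) and (3). Its *mass* is its entry at $(\varnothing,\varnothing)$. Thus $\mathcal V$ is the set of flows of mass one.

**Lemma 1.** *For every flow $w$ and all $s\bowtie t$,*

$$
w[s,t]\le w[s,\varnothing]\le w[\varnothing,\varnothing]
\qquad\text{and}\qquad
w[s,t]\le w[\varnothing,t]\le w[\varnothing,\varnothing].
$$

### 4.2 The Convex Hull of Semi-Randomized Plans

**Proposition 1** (Farina et al. 2020, Proposition 3)**.** *For every finite game with perfect recall,*

$$
\Xi=\operatorname{co}\Xi_1^*=\operatorname{co}\Xi_2^*=\operatorname{co}(\Xi_1^*\cup\Xi_2^*).
$$

In particular, a linear function has the same maximum over $\Xi$ as over the mixed-integer set $\Xi_1^*$. This is why the pricing problem in their column-generation algorithm is exact.

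### 4.3 Sharing the Integrality Constraints

The proof does not need the integral entries to belong to a single player. Call $C\subseteq\mathcal I_1\cup\mathcal I_2$ a *cover* if it contains at least one member of every connected pair $(I,J)\in\mathcal I_1\times\mathcal I_2$. Let $\Xi_C^*$ be the set of $\xi\in\mathcal V$ whose entries $\xi[(I,a),\varnothing]$ for $I\in C\cap\mathcal I_1$, and $\xi[\varnothing,(J,b)]$ for $J\in C\cap\mathcal I_2$, all lie in $\{0,1\}$.

**Proposition 2.** *For every cover $C$, we have $\Xi=\operatorname{co}\Xi_C^*$.*

The covers $\mathcal I_2$ and $\mathcal I_1$ give $\Xi_1^*$ and $\Xi_2^*$, respectively. Other covers can be much smaller. For example, let a public coin decide which teammate receives one of two private signals, while the other receives one of $k$. Both then move once, simultaneously. Each teammate has $k+2$ infosets, but four infosets form a cover.

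## 5 Conclusions

The convex-hull description of coordinated team strategies follows from independent sampling and the monotonicity of flows. The argument also allows the binary variables of the pricing problem to be divided between the teammates. We have not tested whether this improves running times.

## References

Celli, A.; and Gatti, N. 2018. Computational Results for Extensive-Form Adversarial Team Games. In *AAAI*.

Farina, G.; Celli, A.; Gatti, N.; and Sandholm, T. 2020. Faster Algorithms for Optimal Ex-Ante Coordinated Collusive Strategies in Extensive-Form Zero-Sum Games. arXiv:2009.10061. A later version appeared in *ICML* 2021 as Connecting Optimal Ex-Ante Collusion in Teams to Extensive-Form Correlation: Faster Algorithms and Positive Complexity Results. Our numbering and comparisons refer to the arXiv version.

Farina, G.; and Sandholm, T. 2020. Polynomial-Time Computation of Optimal Correlated Equilibria in Two-Player Extensive-Form Games with Public Chance Moves and Beyond. In *NeurIPS*. arXiv:2009.04336.

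Frieze, A. M.; and Yadegar, J. 1983. On the Quadratic Assignment Problem. *Discrete Applied Mathematics* 5(1): 89–98.

Glover, F.; and Woolsey, E. 1974. Converting the 0-1 Polynomial Programming Problem to a 0-1 Linear Program. *Operations Research* 22(1): 180–182.

Kuhn, H. W. 1953. Extensive Games and the Problem of Information. In *Contributions to the Theory of Games II*, 193–216.

Liberti, L. 2007. Compact Linearization for Binary Quadratic Problems. *4OR* 5(3): 231–245.

Mallach, S. 2017. Compact Linearization for Binary Quadratic Problems subject to Linear Equations. arXiv:1712.05872.

McCormick, G. P. 1976. Computability of Global Solutions to Factorable Nonconvex Programs: Part I. *Mathematical Programming* 10: 147–175.

von Stengel, B.; and Forges, F. 2008. Extensive-Form Correlated Equilibrium: Definition and Computational Complexity. *Mathematics of Operations Research* 33(4): 1002–1022.

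Zhang, B. H.; Farina, G.; Celli, A.; and Sandholm, T. 2022. Optimal Correlated Equilibria in General-Sum Extensive-Form Games: Fixed-Parameter Algorithms, Hardness, and Two-Sided Column-Generation. arXiv:2203.07181.

Zhang, Y.; An, B.; and Černý, J. 2021. Computing Ex Ante Coordinated Team-Maxmin Equilibria in Zero-Sum Multiplayer Extensive-Form Games. In *AAAI*. arXiv:2009.12629.

## Appendix A: Theoretical Details

### A.1 Flows

**Lemma 1 (restated).** *For every flow $w$ and all $s\bowtie t$, we have $w[s,t]\le w[s,\varnothing]\le w[\varnothing,\varnothing]$ and $w[s,t]\le w[\varnothing,t]\le w[\varnothing,\varnothing]$.*

*Proof.* The summands in (2) and (3) are nonnegative, so replacing either index by its parent never decreases an entry of $w$. Move one index up to $\varnothing$ and then the other, in either order. ∎

### A.2 The Convex Hull of Semi-Randomized Plans

**Proposition 1 (restated).** $\Xi=\operatorname{co}\Xi_1^*=\operatorname{co}\Xi_2^*=\operatorname{co}(\Xi_1^*\cup\Xi_2^*)$.

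*Proof.* Let $\xi\in\Xi_1^*\cup\Xi_2^*$, and put

$$
x[s]=\xi[s,\varnothing],\qquad y[t]=\xi[\varnothing,t],\qquad \eta[s,t]=x[s]\,y[t]\quad(s\bowtie t).
$$

*Step 1: $\eta\in\Xi$.* For each $I\in\mathcal I_1$, equation (2) with $t=\varnothing$ gives a distribution $p_I$ on $A_I$ such that $x[(I,a)]=x[\sigma(I)]\,p_I(a)$. (If $x[\sigma(I)]=0$, any distribution works.) Define $p_J$ for $J\in\mathcal I_2$ from $y$ in the same way. Draw an action from each of these distributions, all independently. Player 1's resulting plan lies in $\Pi_1(s)$ with probability $\prod p_I(a)$, taken over the chain of $s$. This product equals $x[s]$, since $x[\varnothing]=1$. Independently, Player 2's plan lies in $\Pi_2(t)$ with probability $y[t]$. Hence $\eta\in\Xi\subseteq\mathcal V$.

*Step 2: $\xi=\eta$.* Let $s\bowtie t$. By Lemma 1, both $x[s]$ and $y[t]$ lie in $[0,1]$ and are at least $\xi[s,t]$. One of them is $0$ or $1$, so

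$$
\xi[s,t]\le\min\{x[s],y[t]\}=x[s]\,y[t]=\eta[s,t]. \tag{4}
$$

Thus $\eta-\xi$ is nonnegative. As a difference of two points of $\mathcal V$, it satisfies (2) and (3) and has mass zero. Lemma 1, applied to the flow $\eta-\xi$, gives $\eta-\xi=0$. Therefore $\xi\in\Xi$.

*Step 3: convex hulls.* Every distribution $\mu$ is a convex combination of point masses. The correlation plan of a point mass is a $0/1$ vector in $\mathcal V$, so it lies in both $\Xi_1^*$ and $\Xi_2^*$. Hence, for $i=1,2$,

$$
\Xi\subseteq\operatorname{co}\Xi_i^*\subseteq\operatorname{co}(\Xi_1^*\cup\Xi_2^*)\subseteq\Xi,
$$

where the last inclusion follows from Step 2 and the convexity of $\Xi$. ∎

### A.3 Sharing the Integrality Constraints

**Proposition 2 (restated).** *For every cover $C$, we have $\Xi=\operatorname{co}\Xi_C^*$.*

*Proof.* Let $\xi\in\Xi_C^*$, and define $x$ and $y$ as above. Steps 1 and 2 use integrality only in (4), which requires one of $x[s],y[t]$ to be $0$ or $1$ whenever $s\bowtie t$. If $s$ or $t$ is empty, this holds because $x[\varnothing]=y[\varnothing]=1$. Otherwise, it holds because their infosets are connected, so one of them is in $C$. Hence $\Xi_C^*\subseteq\Xi$. The set $\Xi_C^*$ also contains the correlation plan of every point mass, so its convex hull is $\Xi$. ∎
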